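# Minty variational inequalities with prescribed solutions and minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f:\mathbb R^n\to\mathbb R$ be lower semi-continuous and nonconstant. When the Minty variational inequality of differential type associated with $f$ is solvable, its solution set $C$ is known to be a closed convex subset of the kernel of the set $M$ of global minimizers. We determine which pairs $(C,M)$ occur for lower semi-continuous or continuous $f$, for real analytic $f$, and for polynomial $f$. In particular, a nonempty subset of $\mathbb R^n$ is the solution set for a nonconstant polynomial in $n$ variables if and only if it is semialgebraic, has empty interior, and is the sum of a compact convex set and a linear subspace. Any proper real algebraic set whose kernel contains it can be prescribed as the set of minimizers. The polynomial can also be chosen so that the solution set is the same on every feasible region containing a given neighbourhood of $C$.

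**Key words:** Minty variational inequality, Increase along rays, Star-shaped sets, Convex semialgebraic sets, Polynomial optimization.

**Math. Subject Classification:** 49J40, 52A30, 14P10, 90C26.

## 1 Introduction

For a differentiable function $f$ and a set $K\subseteq\mathbb R^n$, the Minty variational inequality [1] of differential type asks for a point $a\in K$ such that

$$MVI(f',K)\qquad \langle\nabla f(x),\,a-x\rangle\le 0,\quad \forall\,x\in K .$$

Crespi, Ginchev and Rocca [2] study the generalized problem $GMVI(f',K)$, in which the left-hand side is the lower Dini derivative $f'_-(x,a-x)$. For differentiable $f$ and convex $K$ the two problems agree.

Let $f:\mathbb R^n\to\mathbb R$ be lower semi-continuous (for short, l.s.c.). We write $SOL(f)$ for the solution set of $GMVI(f',\mathbb R^n)$ and $GM(f)$ for the set of global minimizers. The kernel of a set $S$ is $\ker S=\{a\in S:[a,x]\subseteq S\ \ \forall x\in S\}$. By [2, Theorem 2.1], $a\in SOL(f)$ if and only if $f$ is nondecreasing on every ray issuing from $a$ (for short, $f\in IAR(a)$). By [2, Theorem 3.3], $SOL(f)$ is closed and convex, and

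$$SOL(f)\subseteq\ker GM(f)\subseteq GM(f). \tag{1}$$

The three sets coincide for quasi-convex $f$ [2, Theorem 5.1], and they are all different for the discontinuous function in [2, Example 4.1].

We ask how far these statements can be reversed. Throughout, a *pair* $(C,M)$ consists of sets with $\emptyset\ne C\subseteq M\subsetneq\mathbb R^n$. We say that $f$ *realizes* the pair if $SOL(f)=C$ and $GM(f)=M$.

Section 2 shows that l.s.c. functions obey exactly one further restriction, a visibility condition on $C$, and that continuous functions realize the same pairs. Section 3 shows that real analytic functions realize exactly the pairs in which $M$ is algebraic and $C$ is a closed convex subset of $\ker M$.

The main result, Theorem 4.1, concerns polynomials. For a quasi-convex polynomial, a nonempty solution set is an affine subspace. We prove that, without quasi-convexity, every compact convex semialgebraic set of dimension $k$ occurs. It occurs already for a polynomial in $k+1$ variables, which is the least possible number. More precisely, a pair realized by an analytic function is realized by a polynomial if and only if $C$ is semialgebraic and is the sum of a compact convex set and a linear subspace. We give no bound on the degree. Section 5 contains examples and consequences for constrained problems.

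Apart from [2], the closest earlier work known to us asks which convex sets are kernels of nonconvex sets, see Post [3], Klee [4], Breen [5] and the survey [6]. In particular, every nonempty compact convex subset of $\mathbb R^n$, $n\ge2$, is such a kernel [5]. Those results concern a single set, with no algebraic requirement. Here all the level sets of one polynomial have to be controlled. Functions increasing along rays have recently been studied as star quasiconvex functions by Khanh and Lara [7]. The complexity of deciding whether a compact smooth region defined by a polynomial is star-shaped was determined by Schaefer and Štefankovič [8]. We are not aware of an earlier treatment of the realization problem considered here. For the standard facts on semialgebraic sets and their dimension we refer to [9].

## 2 Prescribed solutions and lower semi-continuity

The additional restriction is expressed by a version of the visual hull used in computer vision [10].

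**Definition 2.1** Let $(C,M)$ be a pair with $C$ convex. The *hull of $C$ seen from outside $M$* is

$$C^M=\bigcap_{x\notin M}\big(x+\operatorname{cl}\operatorname{cone}(C-x)\big).$$

Clearly $C\subseteq C^M$.

**Theorem 2.1** For a pair $(C,M)$ the following are equivalent.

(i) It is realized by a l.s.c. function.

(ii) It is realized by a continuous function.

(iii) $M$ is closed, $C$ is a closed convex subset of $\ker M$, and $C=C^M$.

**Proof** The implication (ii)$\Rightarrow$(i) is trivial. Assume (i). In view of (1), we only have to show that each $b\in C^M$ is a solution. We use the distance argument familiar from Nagumo's invariance theorem.

Let $S=\{f\le c\}$ be a nonempty level set and let $\delta=\operatorname{dist}(\cdot,S)$. The set $S$ is closed, it contains $M$, and $C\subseteq\ker S$. Hence $\delta(x+\lambda(a-x))\le(1-\lambda)\delta(x)$ for $a\in C$ and $0\le\lambda\le1$. Since $\delta$ is Lipschitz, the directions in which its upper Dini derivative at $x$ is nonpositive form a closed cone. This cone contains $C-x$, so it contains $b-x$ whenever $x\notin S$.

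For $x_0\in S$, consider the Lipschitz function $s\mapsto\delta(b+e^{-s}(x_0-b))$, $s\ge0$. It vanishes at $0$ and has nonpositive upper right derivative wherever it is positive. Therefore it vanishes identically, and $[b,x_0]\subseteq S$. As $S$ was arbitrary, $f\in IAR(b)$.

Now assume (iii). Let $\mathcal F$ be the set of bounded continuous functions $f\ge0$ which vanish on $M$ and belong to $IAR(a)$ for all $a\in C$. This is a convex cone, complete in the uniform metric. For an open ball $B(z,r)$ disjoint from $M$ put

$$g_{z,r}(x)=\max\big\{0,\ r-\operatorname{dist}\big(z,\operatorname{conv}(C\cup\{x\})\big)\big\}.$$

This function is Lipschitz and is positive on $B(z,r)$. The set $\operatorname{conv}(C\cup\{x\})$ grows when $x$ moves along a ray away from a point of $C$, and it lies in $M$ when $x\in M$. Hence $g_{z,r}\in\mathcal F$. Adding small multiples of $g_{z,r}$ shows that the functions which are positive on the closure of $B(z,r/2)$ form a dense open subset of $\mathcal F$. Countably many such balls cover $\mathbb R^n\setminus M$.

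Since $C=C^M$, we can cover $\mathbb R^n\setminus C$ by countably many closed balls $Q$, for each of which there are $x\notin M$ and a unit vector $e$ with

$$\langle e,a-x\rangle\le0<\langle e,b-x\rangle,\qquad a\in C,\ b\in Q .$$

By compactness of $Q$, the set $\{f\in\mathcal F:SOL(f)\cap Q=\emptyset\}$ is open. To see that it is dense, take $g=g_{x+re,r}$ with $r$ small. Then $g(x)=0$, while $g(x+s(b-x))>0$ for $b\in Q$ and small $s>0$. Given $f\in\mathcal F$ and $\varepsilon>0$, let $\varphi(s)$ be the length of $[0,s]\setminus[f(x)-\varepsilon,f(x)+\varepsilon]$. The function $\varphi\circ f$ belongs to $\mathcal F$ and is constant near $x$. So $\varphi\circ f+\varepsilon g$ lies within $(2+r)\varepsilon$ of $f$ and belongs to $IAR(b)$ for no $b\in Q$.

By Baire's theorem some $f$ lies in all these dense open sets. It realizes $(C,M)$. $\square$

The condition $C=C^M$ does not follow from the others.

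**Example 2.1** Let $M$ be the complement of the open positive quadrant in $\mathbb R^2$, and let $C\subseteq\ker M$ be the closed unit disc centred at $(-2,-2)$. Every line strictly separating $b=(-1,-1)$ from $C$ lies in $M$. Hence $b\in C^M\setminus C$, and no l.s.c. function realizes $(C,M)$.

## 3 Prescribed solutions and analyticity

Analyticity restricts the set of minimizers severely. By a *form* we mean a homogeneous polynomial of positive degree.

**Proposition 3.1** Let $M\ne\mathbb R^n$ be the zero set of a real analytic function on $\mathbb R^n$, and let $0\in\ker M$. Then $M$ is the zero set of a nonnegative form, and $\ker M$ is the linear subspace $\{v:M+\mathbb Rv=M\}$.

**Proof** Let $f_j$ be the homogeneous terms of the Taylor series of the function at $0$. Restricting to the line $\mathbb Rx$, we see that $x\in M$ if and only if $f_j(x)=0$ for all $j$. By Hilbert's basis theorem finitely many of these equations suffice. A sum of suitable even powers of the corresponding $f_j$ is the required form.

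If $v\in\ker M$ and $x\in M$, then by analyticity $M$ contains all affine combinations of $v$ and $x$. So it contains $(x+sv)/(1+s)$, and hence $x+sv$, for $s\ne-1$. The case $s=-1$ follows by continuity. Conversely, if $M+\mathbb Rv=M$, then $sx+(1-s)v\in M$ for all $x\in M$ and all $s$. $\square$

For such a set $M$, let $N$ be any linear subspace of $\ker M$. Choose coordinates $(x,y)\in\mathbb R^k\times\mathbb R^m$ with $N=\mathbb R^k\times\{0\}$. Then $m\ge1$ and $M=\mathbb R^k\times\{p=0\}$, where $p\not\equiv0$ is a nonnegative form on $\mathbb R^m$.

Replace $p$ by $|y|^2p$, and denote its degree by $d$. The zero set is unchanged, and now $p$ is nonconstant on every line on which it does not vanish identically. So, for $b\neq0$, $\langle\nabla p,b\rangle$ is a nonzero form of odd degree. Since $\nabla p=0$ at the zeros of $p$, we obtain

$$\forall\,b\ne0\ \ \exists\,\theta:\qquad \langle\nabla p(\theta),b\rangle>0,\quad p(\theta)>0. \tag{2}$$

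For $a\in\mathbb R^k$ and a function $H(x,t)$ on $\mathbb R^k\times\mathbb R$, put

$$T_aH=\langle\nabla_xH,\,x-a\rangle+d\,t\,\partial_tH .$$

**Proposition 3.2** Let $H=t^j\psi(x,t)$, where $j\ge1$ and $\psi$ is analytic and positive for $t\ge0$. Let $f(x,y)=H(x,p(y))$. Then $GM(f)=M$ and

$$\langle\nabla f(x,y),(x-a,y-b)\rangle=T_aH(x,p(y))-\partial_tH(x,p(y))\,\langle\nabla p(y),b\rangle. \tag{3}$$

If $b\ne0$, this expression is negative at points arbitrarily close to the origin. Consequently,

$$SOL(f)=\{(a,0):\ T_aH\ge0\text{ on }\mathbb R^k\times[0,\infty)\}.$$

**Proof** The first assertion is clear, and (3) follows from Euler's identity. For $b\ne0$ take $\theta$ from (2) and evaluate (3) at $(0,\varepsilon\theta)$. The first term is $O(\varepsilon^{dj})$, while the term subtracted from it is asymptotic to a positive multiple of $\varepsilon^{dj-1}$. The last assertion follows, since $p$ takes all nonnegative values. $\square$

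**Theorem 3.1** A pair $(C,M)$ is realized by a real analytic function if and only if $M$ is a real algebraic set and $C$ is a closed convex subset of $\ker M$.

**Proof** We may assume $0\in C$. Necessity follows from (1) and Proposition 3.1. For sufficiency take $N=\ker M$ and regard $C$ as a subset of $\mathbb R^k$. If $C=\mathbb R^k$, apply Proposition 3.2 to $H=t$.

Otherwise, cover $\mathbb R^k\setminus C$ by nonempty compact sets $Q_j$, $j\ge2$, for which there are affine functions $\ell_j$ with $\ell_j\le0$ on $C$ and $\ell_j\ge dj+1$ on $Q_j$. Choose $x_j$ with $\ell_j(x_j)=0$. The entire functions

$$H_j(x,t)=t^j\exp\int_0^{\ell_j(x)}e^{-s^2}\,ds$$

satisfy

$$T_aH_j=H_j\cdot\Big(dj+\big(\ell_j(x)-\ell_j(a)\big)e^{-\ell_j(x)^2}\Big).$$

As $se^{-s^2}\ge-1$, we have $T_aH_j\ge0$ for $a\in C$ and $t\ge0$. For $a\in Q_j$ and $t\ge0$ we have $T_aH_j(x_j,t)\le-t^j$.

We define $H=t+\sum_{j\ge2}\varepsilon_jH_j$ by choosing $\varepsilon_j>0$ and $t_j>0$ recursively. Take $\varepsilon_j$ so small that $|\varepsilon_jH_j|\le2^{-j}$ on the complex polydisc of radius $j$, and that $|\varepsilon_jT_aH_j(x_i,t_i)|\le2^{-j}$ for $2\le i<j$ and $a\in Q_i$. Then take $t_j$ so large that

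$$T_a\Big(t+\sum_{i=2}^j\varepsilon_iH_i\Big)(x_j,t_j)\le-1,\qquad a\in Q_j .$$

This is possible because the term of degree $j$ in $t$ dominates, uniformly for $a\in Q_j$.

The sum $H$ is entire, and $H/t\ge1$ for $t\ge0$. We have $T_aH\ge0$ for $a\in C$ and $t\ge0$, while $T_aH(x_j,t_j)<0$ for $a\in Q_j$. Proposition 3.2 completes the proof. $\square$

## 4 The case of a polynomial

The last proof uses one term for each separating half-space, so it cannot produce a curved solution set from finitely many terms. We shall instead construct one algebraic hypersurface which carries a dense set of supporting hyperplanes of the prescribed set. We then modify its equation until the Minty inequality holds everywhere, while equality is kept at sufficiently many points.

Fix integers $k,d\ge1$ and a compact convex semialgebraic set $B\subseteq\mathbb R^k$ with $0\in\operatorname{int}B$. On $\mathbb R^k\times\mathbb R$, with points $z=(u,t)$, consider the vector fields

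$$X_a(z)=\big((d+1)u-ta,\ d\,t\big),\qquad a\in\mathbb R^k,$$

and write $X_aF=\langle\nabla F,X_a\rangle$. By the chain rule,

$$H(x,t)=F(tx,t)\quad\Longrightarrow\quad T_aH(x,t)=(X_aF)(tx,t). \tag{4}$$

Let $R=\max_{a\in B}|a|^2$ and $V=|u|^2+Rt^2$. Then

$$X_aV=2(d+1)|u|^2-2t\langle a,u\rangle+2dRt^2\ge V,\qquad a\in B. \tag{5}$$

Let $h(\xi)=\max_{a\in B}\langle a,\xi\rangle$ and $\Sigma=\{h=1\}$. The set $\Sigma$ is the boundary of the polar body of $B$, so it is a compact semialgebraic topological manifold of dimension $k-1$. Choose a square-free polynomial $P\neq0$ vanishing on $\Sigma$, and put $\Sigma^\circ=\{\xi\in\Sigma:\nabla P(\xi)\ne0\}$. Then $\dim(\Sigma\setminus\Sigma^\circ)<k-1$.

Near a point $\xi\in\Sigma^\circ$, the sets $\Sigma$ and $\{P=0\}$ coincide, by invariance of domain. The tangent hyperplane at $\xi$ supports the polar body and therefore misses $0$, that is, $\langle\xi,\nabla P(\xi)\rangle\ne0$. The implicit function theorem, applied to $P(\eta/h(\eta))=0$, shows that $h$ is analytic near $\xi$ and that

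$$\nabla h(\xi)=\frac{\nabla P(\xi)}{\langle\xi,\nabla P(\xi)\rangle}\in B,\qquad \xi\in\Sigma^\circ. \tag{6}$$

The difficulty in the next proposition is that $\Sigma$ may be only a part of the algebraic set $\{P=0\}$, and the hypersurface must not pick up the rest. We overcome it by two classical devices: inequalities are replaced by equations with squared slack variables, and a variety is recovered from its tangent hyperplanes as in the biduality theorem [11, Chapter 1].

**Proposition 4.1** For every $\varepsilon>0$ there are polynomials $q,s$ on $\mathbb R^{k+1}$ and a number $c>0$ such that the set $Y=\{q=0,\ s\ne0\}$ has the following properties.

(a) At each $z\in Y$ we have $X_0q(z)\ne0$, and the vector
$$\xi(z):=\frac{t\,\nabla_uq(z)}{X_0q(z)}$$
belongs to $\Sigma^\circ$.

(b) Let $Z$ be the set of points $z=(tx,t)\in Y$ with $V(z)=c$, $0<t<\varepsilon$ and $\operatorname{dist}(x,B)<\varepsilon$. Then $\xi(Z)$ is dense in $\Sigma$.

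**Proof** *Step 1: algebraic sets over $\Sigma$.* A closed semialgebraic set is a finite union of sets $\{g_1\ge0,\dots,g_l\ge0\}$ with polynomial $g_j$ [9, Theorem 2.7.2]. Write $\Sigma$ in this way. Each piece is the image of the compact algebraic set

$$\{(\sigma,w)\in\mathbb R^k\times\mathbb R^l:\ w_j^2=g_j(\sigma),\ j=1,\dots,l\}$$

under the projection $\sigma$, which has finite fibres. Consider the irreducible components $\Gamma$ of dimension $k-1$ of these algebraic sets. There are finitely many, and their images cover $\Sigma$ up to a set of smaller dimension.

Fix one such $\Gamma$ in Steps 2–4. Let $\mathbb A$ be its ring of polynomial functions and $\mathbb F$ the field of fractions. We regard $\sigma$ as an element of $\mathbb A^k$. The field $\mathbb F=\mathbb R(\sigma)[w]$ is finite over $\mathbb R(\sigma)$, and each of its elements has a denominator in $\mathbb R[\sigma]$.

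*Step 2: a family of lines.* Let $D_1,\dots,D_{k-1}$ be a basis of the $\mathbb R$-derivations of $\mathbb F$. The vectors $D_j\sigma$ are linearly independent over $\mathbb F$, because a derivation vanishing on $\mathbb R(\sigma)$ is zero. They are orthogonal to $\nabla P(\sigma)$. On the other hand $\langle\sigma,\nabla P(\sigma)\rangle\ne0$ in $\mathbb F$, since $\sigma(\Gamma)$ has dimension $k-1$ and so meets $\Sigma^\circ$. Hence $\sigma,D_1\sigma,\dots,D_{k-1}\sigma$ is a basis of $\mathbb F^k$. Its dual basis has the form $\alpha,e_1,\dots,e_{k-1}$, with $\alpha=\nabla P(\sigma)/\langle\sigma,\nabla P(\sigma)\rangle$.

For $\tau\in\mathbb F$ put $\partial\tau=\sum_j(D_j\tau)e_j$ and $\beta=\tau\alpha+\partial\tau$. Then $\langle D_j\sigma,\beta\rangle=D_j\tau$, and

$$\langle\sigma,\alpha\rangle=1,\qquad\langle\sigma,\beta\rangle=\tau,\qquad\langle\sigma,D_j\alpha\rangle=\langle\sigma,D_j\beta\rangle=0, \tag{7}$$

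where the last two identities follow by differentiating the first two. We claim that $\tau\ne0$ can be chosen so that

$$\beta\in\mathbb A^k,\qquad \det\big(\langle D_i\sigma,D_j\beta\rangle\big)\ne0,\qquad \mathbb F=\mathbb R(\sigma,\tau^d). \tag{8}$$

If $k=1$, then $\mathbb A=\mathbb F=\mathbb R$, the determinant is empty, and we take $\tau=1$. Let $k\ge2$. Choose $0\ne\delta\in\mathbb R[\sigma]$ which clears the denominators of $\alpha$ and of all $\partial\sigma_i$, $\partial w_j$. Then $\delta\,\partial\mathbb A\subseteq\mathbb A^k$, so the first condition holds for every $\tau\in\delta^2\mathbb A$.

The Gram determinant $\det(\langle D_i\sigma,D_j\sigma\rangle)$ is nonzero, being a sum of squares of minors which are not all zero. Take a point $\gamma_0\in\Gamma$ at which all $D_j\sigma$, $D_jw$, $\alpha$, $e_j$ are regular, and at which $\delta$ and the Gram determinant do not vanish. Put $\tau_1=\delta^2|\sigma-\sigma(\gamma_0)|^2$. For $\tau=\tau_1$, the functions $\tau$, $D_j\tau$ and $\beta$ vanish at $\gamma_0$. At this point, therefore,

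$$\langle D_i\sigma,D_j\beta\rangle=D_jD_i\tau-\langle D_jD_i\sigma,\beta\rangle=2\delta^2\langle D_i\sigma,D_j\sigma\rangle .$$

So $\tau_1$ satisfies the second condition.

Now let $\tau_0\in\delta^2\mathbb A$ be a primitive element of $\mathbb F$ over $\mathbb R(\sigma)$, with conjugates $\tau_0^{(i)}$. Put $\tau=\tau_1+\lambda\tau_0$ with $\lambda\in\mathbb R$. The determinant in (8) is a nonzero polynomial in $\lambda$. The conjugates $(\tau_1+\lambda\tau_0^{(i)})^d$ of $\tau^d$ are pairwise different polynomials in $\lambda$, since their linear coefficients differ. Thus (8) holds for all but finitely many $\lambda$, and the claim is proved.

*Step 3: the hypersurface swept out by the lines.* Let $r$ be a new variable, with $D_jr=0$. In $\mathbb F(r)$ put

$$x=\alpha+r\beta,\qquad t=r^d,\qquad \Lambda=(tx,t).$$

By the second condition in (8), the vectors $D_jx$ are linearly independent. Hence so are $D_1\Lambda,\dots,D_{k-1}\Lambda,\partial_r\Lambda$, and the field $\mathbb R(\Lambda)$ has transcendence degree $k$. The real polynomials vanishing at $\Lambda$ are therefore the multiples of one irreducible polynomial $q_\Gamma$. The vector $\nabla q_\Gamma(\Lambda)$ is nonzero, since $q_\Gamma$ cannot divide all its partial derivatives. It spans the orthogonal complement of the $k$ vectors just listed.

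Let $D$ be any of $D_1,\dots,D_{k-1},\partial_r$. By (7), $\langle\sigma,x\rangle=1+r\tau$ and $\langle\sigma,Dx\rangle=\tau\,Dr$. Since $t\,Dr=(r/d)\,Dt$, we get

$$\langle\sigma,D(tx)\rangle=\kappa\,Dt,\qquad \kappa=1+\frac{d+1}{d}\,r\tau .$$

So $\nabla q_\Gamma(\Lambda)=\mu\,(\sigma,-\kappa)$ for some $\mu\ne0$. Consequently

$$X_0q_\Gamma(\Lambda)=\mu t\big((d+1)(1+r\tau)-d\kappa\big)=\mu t\ne0,$$

and the rational map $\xi_\Gamma=t\nabla_uq_\Gamma/X_0q_\Gamma$ satisfies

$$\xi_\Gamma(\Lambda)=\sigma. \tag{9}$$

*Step 4: the real points of the hypersurface.* By (9), the field $\mathbb R(\Lambda)$ contains the coordinates of $\sigma$. It then contains $r\tau=\langle\sigma,x\rangle-1$ and $\tau^d=(r\tau)^d/t$. By the third condition in (8), it contains $\mathbb F$.

In particular $w_j=W_j(\Lambda)$, where the $W_j$ are real rational functions whose denominators are not divisible by $q_\Gamma$. The function $g_j(\xi_\Gamma)-W_j^2$ vanishes at $\Lambda$, so its numerator is divisible by $q_\Gamma$. Let $s_\Gamma$ be the product of $X_0q_\Gamma$, the denominators of the $W_j$, and the numerator of $\langle\xi_\Gamma,\nabla P(\xi_\Gamma)\rangle$. Then $q_\Gamma$ does not divide $s_\Gamma$. At every real point with $q_\Gamma=0$ and $s_\Gamma\ne0$ we have $g_j(\xi_\Gamma)=W_j^2\ge0$ for all $j$, and $\nabla P(\xi_\Gamma)\ne0$. Hence $\xi_\Gamma\in\Sigma^\circ$ at such a point.

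*Step 5: conclusion.* Let $q_1,\dots,q_I$ represent the polynomials $q_\Gamma$ up to constant factors, and let $s_1,\dots,s_I$ be corresponding polynomials $s_\Gamma$. Put

$$q=\prod_iq_i,\qquad s=\sum_is_i\prod_{j\ne i}q_j .$$

At a point of $Y$ exactly one $q_i$ vanishes, the corresponding $s_i$ does not, and $\nabla q$ is a nonzero multiple of $\nabla q_i$. This proves (a).

No $q_i$ divides $s$. So, for each $\Gamma$, $s(\Lambda)$ is a nonzero element of $\mathbb F[r]$. For $\gamma$ outside a proper algebraic subset of $\Gamma$, it follows that $\sigma(\gamma)\in\Sigma^\circ$ and that $\Lambda(\gamma,r)\in Y$ for all but finitely many real $r$. For these $r$, (9) gives $\xi(\Lambda(\gamma,r))=\sigma(\gamma)$.

The points $\sigma(\gamma)$ so obtained, from all the components $\Gamma$, cover $\Sigma$ up to a set of dimension less than $k-1$. We can therefore select countably many $\gamma$ whose images are dense in $\Sigma$. Their exceptional values of $r$ give countably many numbers $V(\Lambda(\gamma,r))$. Choose $c>0$ different from all of them.

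For each selected $\gamma$, the function $r\mapsto V(\Lambda(\gamma,r))$ vanishes at $0$ and is at least $Rr^{2d}$. So it equals $c$ at some $r$ with $0<r\le(c/R)^{1/(2d)}$, and there $\Lambda(\gamma,r)\in Y$. Finally, $\alpha(\gamma)\in B$ by (6), and $\beta\in\mathbb A^k$ is bounded on the compact set $\Gamma$. If $c$ is small enough, all these points belong to $Z$, which proves (b). $\square$

**Proposition 4.2** Let $c$, $Z$ and $\xi$ be as in Proposition 4.1. There is a polynomial $F$ on $\mathbb R^{k+1}$ with the following properties.

(a) $X_aF\ge V\,(V-c)^2$ for every $a\in B$.

(b) $F$ is constant on $Z$. For every $z\in Z$ there is $\mu>0$ such that $X_aF(z)=\mu\,(1-\langle a,\xi(z)\rangle)$ for all $a\in\mathbb R^k$.

(c) $F(0)=0$ and $F\ge c^2V/(8d+8)$.

**Proof** Put $v=V-c$. For $\omega=(\omega_u,\omega_t)\in\mathbb R^k\times\mathbb R$ let

$$\Delta(z,\omega)=\min_{a\in B}\langle\omega,X_a(z)\rangle=\langle\omega,X_0(z)\rangle-h(t\omega_u).$$

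This function is continuous, semialgebraic, and positively homogeneous in $\omega$.

*Step 1: a rational function with an error of second order.* The set $Y$ does not change if $s$ is multiplied by a polynomial without zeros on $Y$. By doing this three times we arrange that

$$X_0q,\qquad\langle\xi,\nabla P(\xi)\rangle,\qquad X_\alpha V$$

are units of the ring $\mathcal R=\mathbb R[z,1/s]$. Here $\alpha=\nabla P(\xi)/\langle\xi,\nabla P(\xi)\rangle$, and $X_\alpha$ is the field $z\mapsto X_{\alpha(z)}(z)$. The function $X_\alpha V$ has no zeros on $Y$ by (5) and (6). Since $X_0q$ now divides $s$, we have $s(0)=0$.

Put $g=q/X_0q$ and $\eta=t\nabla_ug$. On $Y$ we have

$$X_0g=1,\qquad\eta=\xi,\qquad\nabla h(\eta)=\alpha,\qquad X_\alpha g=0. \tag{10}$$

Near a point of $Y$, the function $\Delta(z,\nabla g)=X_0g-h(\eta)$ is analytic and vanishes on the nonsingular hypersurface $\{g=0\}$. Differentiating it along $X_0$ and using (10), we find

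$$\Delta(z,\nabla g)=\rho\,g+O(g^2),\qquad \rho:=X_0X_0g-\langle\alpha,X_0\eta\rangle\in\mathcal R .$$

For a real parameter $\nu$ define

$$e_\nu=\frac{\rho+\nu\,(X_\alpha s)/s}{X_\alpha V},\qquad g_\nu=g\,(1-v\,e_\nu),\qquad\omega_\nu=\nabla g_\nu+\nu\,g_\nu\frac{\nabla s}{s}.$$

When $\nu$ is an integer, $\nabla(s^\nu g_\nu)=s^\nu\omega_\nu$. Near a point of $Y\cap\{v=0\}$, and uniformly for bounded $\nu$,

$$\omega_\nu-\nabla g=-v\,e_\nu\nabla g-g\,e_\nu\nabla V+\nu\,g\frac{\nabla s}{s}+O(g^2+v^2).$$

There $\Delta$ is analytic near $(z,\nabla g(z))$, and its gradient with respect to $\omega$ is $X_{\nabla h(\eta)}=X_\alpha+O(|g|)$. Since $X_\alpha g=O(|g|)$, Taylor's formula gives

$$\Delta(z,\omega_\nu)=g\Big(\rho-e_\nu X_\alpha V+\nu\frac{X_\alpha s}{s}\Big)+O(g^2+v^2)=O(q^2+v^2). \tag{11}$$

*Step 2: clearing the denominators.* On $\{s\ne0\}\times\mathbb R$ consider the semialgebraic function

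$$\chi(z,\nu)=\frac{|\Delta(z,\omega_\nu(z))|}{q^2+v^2},$$

defined to be $0$ where $q=v=0$. By (11) it is locally bounded. Its supremum over the compact set $\{1+|z|^2+\nu^2+s^{-2}\le T\}$, taken to be $0$ if this set is empty, is thus a finite nondecreasing semialgebraic function of $T$. Such a function grows at most polynomially [9, Proposition 2.6.1]. Hence

$$\chi\le A_0\,(1+|z|^2+\nu^2+s^{-2})^{m_0},$$

where the constant $A_0$ and the integer $m_0$ do not depend on $\nu$.

The function $g_\nu$ is affine in $\nu$, with coefficients in $\mathcal R$. We can therefore fix an even integer $\nu\ge2m_0+2$ for which $G=s^\nu g_\nu$ is a polynomial. On $\{s\neq0\}$,

$$|\Delta(z,\nabla G)|\le A_0\,s^{\nu-2m_0}\big(1+s^2(1+|z|^2+\nu^2)\big)^{m_0}(q^2+v^2).$$

Because $s(0)=0$, the right-hand side is at most $A_1V(1+V)^{m_1}(q^2+v^2)$ for suitable $A_1,m_1$. Treating the cases $|v|\le1$ and $|v|\ge1$ separately, we obtain $A_2>0$ and $m_2$ such that

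$$X_aG\ge-A_2V\big(q^2+(1+V)^{m_2}v^2\big),\qquad a\in B. \tag{12}$$

By continuity this holds on all of $\mathbb R^{k+1}$. On $Z$ we have $G=0$ and $\nabla G=s^\nu\nabla g$.

*Step 3: absorbing the error.* Let $W=\lambda q^2Vv+\varphi(V)$, where $\lambda=2A_2/c$ and $\varphi$ is a polynomial with $\varphi'(V)=A_3(1+V)^{m_3}v^2$. For $a\in B$, (5) gives

$$\begin{aligned}
X_aW&=\big(\lambda q^2(c+2v)+\varphi'(V)\big)X_aV+2\lambda qVv\,X_aq\\
&\ge\big(\lambda cq^2-2\lambda|q||v|\,(|q|+|X_aq|)+\varphi'(V)\big)X_aV\\
&\ge\Big(A_2q^2-\frac{2\lambda}{c}\,v^2(|q|+|X_aq|)^2+\varphi'(V)\Big)X_aV .
\end{aligned}$$

The function $|q|+|X_aq|$ has polynomial growth, uniformly for $a\in B$. So, for $A_3$ and $m_3$ large, another use of (5) yields

$$X_aW\ge A_2V\big(q^2+(1+V)^{m_2}v^2\big)+Vv^2 .$$

Put $F=G+W-G(0)-W(0)$. The last inequality and (12) give (a).

On $Z$, where $q=v=0$, we have $W=\varphi(c)$ and $\nabla W=0$. Thus $F$ is constant on $Z$, and (10) gives $X_aF=s^\nu X_ag=s^\nu(1-\langle a,\xi\rangle)$ there. This is (b).

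Finally, $X_0V\le2(d+1)V$. By (a), the function $F-(v^3+c^3)/(6d+6)$ is nondecreasing along the trajectories of $X_0$. It vanishes at the origin, to which all trajectories tend in backward time, so it is nonnegative. Since $v^3+c^3=V(V^2-3cV+3c^2)\ge\frac34c^2V$, we get (c). $\square$

**Theorem 4.1** A pair $(C,M)$ is realized by a polynomial on $\mathbb R^n$ if and only if

(i) $M$ is a real algebraic set and $C\subseteq\ker M$;

(ii) $C$ is semialgebraic and is the sum of a compact convex set and a linear subspace.

If (i) and (ii) hold and $U\supseteq C$ is open, then the polynomial $f$ can be chosen so that, in addition, $C$ is the solution set of $MVI(f',K)$ for every set $K\supseteq U$.

**Proof** Let a polynomial $f$ realize $(C,M)$. Then (i) follows from (1), and $C$ is semialgebraic by the Tarski–Seidenberg theorem.

Let $e$ be a recession direction of the closed convex set $C$, and let $a\in C$. From $\langle\nabla f(x),a+\lambda e-x\rangle\le0$ for all $\lambda\ge0$ we get $\langle\nabla f(x),e\rangle\le0$ for all $x$. The polynomial $\lambda\mapsto f(x+\lambda e)$ is then nonincreasing and bounded below, hence constant. So $f$, and with it $C$, is invariant under translations along $\mathbb Re$. The recession cone of $C$ is therefore a linear subspace $L$, and $C=(C\cap L^\perp)+L$. The first summand has no nonzero recession direction, so it is compact. This proves (ii).

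Conversely, assume (i) and (ii), with linear subspace $L$. Place the origin in the relative interior of $C$. By Proposition 3.1, the span of $C$ lies in $\ker M$, and $M+L=M$. It suffices to solve the problem in $L^\perp$ and to extend the polynomial so that it is constant along $L$. We may therefore assume that $C$ is compact.

Take $N=\operatorname{span}C$ and choose the coordinates and the form $p$ of degree $d$ as in Section 3. Then $C=B\times\{0\}$ with $0\in\operatorname{int}B\subseteq\mathbb R^k$. If $k=0$, all the assertions follow from Proposition 3.2 with $H=t$.

Let $k\ge1$. Fix $\theta_0$ with $p(\theta_0)=1$. Take $\varepsilon>0$ so small that $(x,t^{1/d}\theta_0)\in U$ whenever $\operatorname{dist}(x,B)<\varepsilon$ and $0<t<\varepsilon$. Let $F$ be given by Propositions 4.1 and 4.2, and put

$$f(x,y)=F\big(p(y)\,x,\ p(y)\big). \tag{13}$$

By Proposition 4.2(c), $F$ has no constant or linear terms, and $H(x,t)=F(tx,t)$ is $t^2$ times a positive polynomial. So Proposition 3.2 applies and gives $GM(f)=M$. By (4) and Proposition 4.2(a), every point of $C$ satisfies the Minty inequality on all of $\mathbb R^n$.

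It remains to show that every $(a,b)\notin C$ violates this inequality at some point of $U$. For $b\ne0$ this is contained in Proposition 3.2. Let $b=0$ and $a\notin B$. Then $\langle a,\xi\rangle>1$ on a nonempty open subset of $\Sigma$. By Proposition 4.1(b), there is $z=(tx,t)\in Z$ with $\langle a,\xi(z)\rangle>1$. At the point $(x,y)=(x,t^{1/d}\theta_0)\in U$, (3), (4) and Proposition 4.2(b) give

$$\langle\nabla f(x,y),(x-a,y)\rangle=X_aF(z)<0. \tag{14}$$

$\square$

## 5 Comparison of the solution sets, and constrained problems

When the set of minimizers is not prescribed, Theorems 3.1 and 4.1 take the following form.

**Corollary 5.1** Let $C\subseteq\mathbb R^n$ be nonempty. Then $C=SOL(f)$ for a nonconstant real analytic $f$ if and only if $C$ is closed, convex and has empty interior. The same holds with a nonconstant polynomial $f$ if and only if, in addition, $C$ is semialgebraic and is the sum of a compact convex set and a linear subspace.

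**Proof** By (1), $f$ is constant on $SOL(f)$. So this set has empty interior when $f$ is analytic and nonconstant. The other necessary conditions are in Theorems 3.1 and 4.1. For sufficiency apply these theorems with $M$ the affine hull of $C$. $\square$

Thus a half-line in the plane is a solution set for an analytic function, but not for a polynomial. Every nonempty compact convex semialgebraic subset of a plane in $\mathbb R^3$ is a solution set for a polynomial in three variables. Scheiderer [12] found compact convex semialgebraic sets which are not projections of spectrahedra. By Corollary 5.1, the Minty solution set of a polynomial, although convex, need not have a semidefinite representation.

**Corollary 5.2** Let $K\subseteq\mathbb R^n$ be convex and semialgebraic, and let $C\subseteq\operatorname{int}K$ be nonempty and compact. Then $C$ is the solution set of $MVI(f',K)$ for a nonconstant polynomial $f$ if and only if $C$ is convex, semialgebraic and has empty interior.

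**Proof** The solution set is the intersection of $K$ with a semialgebraic family of half-spaces, so it is convex and semialgebraic. At each of its interior points the Minty inequality forces $\nabla f=0$, so it has no such points. For the converse apply Theorem 4.1 with $M$ the affine hull of $C$ and $U=\operatorname{int}K$. $\square$

The construction also gives a polynomial counterpart of the results in [3, 4, 5], for kernels with empty interior. The star-shaped set obtained is unbounded.

**Corollary 5.3** Let $C\subseteq\mathbb R^n$ be compact, convex and semialgebraic, with $1\le\dim C<n$. Then there is a polynomial $f$ with $\min f=0$ and $SOL(f)=\ker\{f\le1\}=C$.

**Proof** Take $f$ from (13), with $M$ the affine hull of $C$, so that $p$ vanishes only at $0$. After multiplication by a positive constant, $F=1$ on $Z$. Put $S=\{f\le1\}$. Clearly $C\subseteq\ker S$.

Let $(a,b)\in\ker S$. Since $\mathbb R^k\times\{0\}\subseteq S$, we have $\mathbb R^k\times\{b/2\}\subseteq S$. By Proposition 4.2(c) this forces $p(b/2)=0$, that is, $b=0$. If $a\notin B$, then the point in (14) has $f=1$, and $f$ exceeds $1$ on the segment from this point to $(a,0)$. This is impossible, so $(a,b)\in C$. $\square$

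**Remark 5.1** Let $f$ be analytic with $SOL(f)\neq\emptyset$. By Proposition 3.1, $\ker GM(f)$ is an affine subspace. If $f$ is also quasi-convex, then all three sets in (1) equal this subspace. So every solution set in Corollary 5.1 which is not affine requires the first inclusion in (1) to be strict. The next example shows explicitly that both inclusions can be strict for a polynomial.

**Example 5.1** Let $f(x,y_1,y_2)=y_1^2y_2^2(1+24x^2)$ on $\mathbb R^3$. The set $GM(f)$ is the union of two planes, and its kernel is the $x$-axis. Since

$$\langle\nabla f,(x-a,y_1,y_2)\rangle=4y_1^2y_2^2\big((6x-a)^2+1-a^2\big),$$

the solution set is the segment $[-1,1]\times\{(0,0)\}$.
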